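\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Po}{\mathcal{P}^{\circ}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
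\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A short proof of the dynamic programming principles for a mixed
generalized Dynkin game and stochastic control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the weak and strong dynamic programming principles of
Dumitrescu, Quenez and Sulem for a controlled Dynkin game with
$\cE^f$-expectation and jumps. We keep their standing assumptions, which include
Lipschitz coefficients and one smooth barrier. When the action set is compact, we
show that the exact dynamic programming identity holds at stopping times for every
Borel terminal reward of polynomial growth. The weak principle follows by
monotonicity. The strong principle, for a Lipschitz reward and square-integrable
controls with values in a closed set, follows by truncation. The proof conditions
at the stopping time itself and represents all controls by one measurable function
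of a parameter. It uses neither a discretization of the stopping time nor the
continuity of the value function in time.
\end{abstract}

\section{Introduction}

We consider the following two-player game, introduced by Dumitrescu, Quenez and
Sulem \cite{DQS}. The first player steers a jump diffusion $X=X^{\alpha,t,x}$,
started from $x$ at time $t$, by a control $\alpha$ with values in a set $\bA$, and
picks a stopping time $\tau\le T$. The second player picks a stopping time
$\rho\le T$. At time $\tau\wedge\rho$ the first player receives
\begin{equation}\label{payoff}
I^{\alpha,t,x}(\tau,\rho):=h_1(\tau,X_\tau)\one_{\tau\le\rho,\,\tau<T}
+h_2(\rho,X_\rho)\one_{\rho<\tau}+g(X_T)\one_{\tau=\rho=T}.
\end{equation}
This amount is evaluated by the nonlinear expectation $\cE^{\alpha,t,x}$ of a
backward stochastic differential equation (BSDE) with jumps, and the value function
is
\[
u(t,x)=\sup_\alpha\,\sup_\tau\,\inf_\rho\,
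\cE^{\alpha,t,x}_{t,\tau\wedge\rho}\big[I^{\alpha,t,x}(\tau,\rho)\big].
\]
For a fixed control, the value of the stopping game solves a doubly reflected BSDE
(DRBSDE) \cite{DQS2}. Let $Y^{\alpha,t,x}_{t,\theta}[\eta]$ be the solution at time
$t$ when the terminal time is $\theta$ and the terminal value is $\eta$.

The main results of \cite{DQS} are two dynamic programming principles, at stopping
times $\theta^\alpha$ that may depend on the control. The \emph{strong} principle
\cite[Theorem 4.9]{DQS} is the identity
\begin{equation}\label{intro}
u(t,x)=\sup_\alpha\,
Y^{\alpha,t,x}_{t,\theta^\alpha}\big[u(\theta^\alpha,X^{\alpha,t,x}_{\theta^\alpha})\big],
\end{equation}
for closed $\bA$ and for Lipschitz $g$ lying between $h_1(T,\cdot)$ and
$h_2(T,\cdot)$. The \emph{weak} principle \cite[Theorem 4.3]{DQS}, for compact
$\bA$ and Borel $g$, is a pair of inequalities in which $u$ is replaced on the
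right by its semicontinuous envelopes. The proof in \cite{DQS} approximates the
stopping time by dyadic ones. The passage to the limit produces the envelopes, and
it needs continuity or Fatou properties in the terminal time for ordinary,
reflected and doubly reflected BSDEs. The envelopes are then removed by proving a
further principle at deterministic times and deducing that $u$ is continuous in
time.

We show that these steps can be omitted. Under the standing assumptions of
\cite{DQS}, for compact $\bA$ and Borel $g$ of polynomial growth, we prove directly
that
\[
Y^{\alpha,t,x}_{t,T}[g(X_T)]\le Y^{\alpha,t,x}_{t,\theta}[u(\theta,X_\theta)]\le u(t,x)
\]
for every control $\alpha$ and every stopping time $\theta\ge t$. Thus
\eqref{intro} holds already under the hypotheses of the weak principle. A
truncation extends it to square-integrable controls with values in a closed set
when $g$ is Lipschitz.

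The proof rests on two observations. First, the noise can be frozen up to $\theta$
itself, and the frozen processes solve the equations restarted from
$(\theta,X_\theta)$. Second, all controls, for all starting times, can be written
with one measurable function of a parameter $c$ in a fixed Polish space. A nearly
optimal continuation after $\theta$ is then a measurable choice of $c$, and the
concatenated control is obtained by substituting this choice into the function.

We use no result of \cite{DQS}. We import the existence, uniqueness and game
representation for a single DRBSDE, the basic estimates and comparison theorem for
SDEs and BSDEs, the strong Markov property of L\'evy processes, and the classical
measurable projection and selection theorem. Except for the strong Markov property,
\cite{DQS} relies on the same tools.

Section \ref{s:problem} states the problem. Section \ref{s:prelim} recalls the
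facts on DRBSDEs and proves a splitting property at stopping times. Section
\ref{s:dpp} proves the two principles. For compact $\bA$ it also recovers the
continuity of $u$ under the hypotheses of the strong principle; this continuity can
fail for unbounded $\bA$ (Remark \ref{r:example}). Section \ref{s:hjb} derives the
viscosity property of $u$ when $\bA$ is compact and the driver is continuous in
time. The Appendix checks Mokobodzki's condition. We do not revisit the uniqueness
and minimality results of \cite{DQS} for the variational inequalities.

\paragraph{Related literature on dynamic programming.}
The closest works are \cite{DQS} and its one-barrier predecessor \cite{DQS3}, which
extend the weak principle of Bouchard and Touzi \cite{BT}. Our proof of the
splitting property follows the argument given at deterministic times in
\cite[Section 3.1]{DQS3}. For controlled diffusions under a linear expectation, the
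version at stopping times is the pseudo-Markov property studied by Claisse, Talay
and Tan \cite{CTT}.

The scheme of conditioning, selecting and concatenating is classical; see Bertsekas
and Shreve \cite{BS}, Soner and Touzi \cite{ST}, and El Karoui and Tan \cite{ET}.
Possama\"i, Tan and Zhou \cite{PTZ} use it to prove an exact principle for
non-reflected BSDEs with measurable data on the space of continuous paths. They
optimize over laws, so they need BSDE solutions that are measurable in the law and
a family of laws that is stable under concatenation. Here the probability is fixed
and concatenation is an explicit formula. Our parametrization adapts the classical
construction of universal functions in descriptive set theory. Related devices are
the Hilbert basis expansion in \cite{DQS} and, for continuous rewards, the finitely
generated step controls of Bondi and Priola \cite{BP}.

For continuous data the usual route is Peng's backward semigroup method. See
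Buckdahn and Li \cite{BL} for two barriers in a Brownian filtration, and
\cite{LW,LM} for recent work with jumps.

\section{The mixed control and stopping problem}\label{s:problem}

Fix $T>0$. Let $\Omega$ be the space of paths $[0,T]\to\R\times\R^n$ that start at
$0$, with first component continuous and second component right-continuous with
left limits (RCLL). Let $B=(W,L)$ be the canonical process and $N$ the jump measure
of $L$ on $\bE:=\R^n\setminus\{0\}$. Under $P$, $W$ is a Brownian motion, $N$ is an
independent Poisson random measure with compensator $\nu(de)dt$, where
$\int(1\wedge|e|)\nu(de)<\infty$, and $L$ is the sum of its jumps. Thus $B$ is a
L\'evy process. We write $\tilde N$ for the compensated measure.

For $t\in[0,T]$ set $\omega^t:=\omega-\omega_{\cdot\wedge t}$. Let
$\FF^t=(\cF^t_s)_{0\le s\le T}$ be the filtration generated by
$B-B_{\cdot\wedge t}$ and the $P$-null sets, and let $\cT^t$ be the set of
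$\FF^t$-stopping times with values in $[t,T]$. We drop the superscript when $t=0$.
Let $\Po$ be the predictable $\sigma$-algebra on $(0,T]\times\Omega$ of the
uncompleted filtration of $B$. It is countably generated. Up to
indistinguishability, the $\FF^t$-predictable processes are the processes
$(s,\omega)\mapsto V(s,\omega^t)$ with $V$ $\Po$-measurable.

Set $L^2_\nu:=L^2(\bE,\nu)$. As usual, $\cS^2$ is the space of adapted RCLL
processes with square-integrable supremum, and $\HH^2$ and $\HH^2_\nu$ are the
spaces of square-integrable predictable integrands for $W$ and $\tilde N$. The
letter $C$ denotes constants that may change from line to line. The following
conditions are contained in the standing assumptions of \cite{DQS} and hold
throughout.

\begin{assumption}\label{a:main}
The set $\bA\subset\R^p$ is nonempty and closed, and $\Psi\in L^2_\nu$.
\begin{itemize}
\item[(i)] The maps $b,\sigma:\R\times\bA\to\R$ are Lipschitz. The map
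$\beta:\R\times\bA\times\bE\to\R$ is Borel and bounded. For each $e$,
$\beta(\cdot,\cdot,e)$ is bounded by $C\Psi(e)$ and is $C\Psi(e)$-Lipschitz.
\item[(ii)] The map $f:\bA\times[0,T]\times\R^3\times L^2_\nu\to\R$ is Borel and is
Lipschitz in $(a,x,y,z,k)$ uniformly in $t$, and $f(a,t,0,0,0,0)$ is bounded.
Moreover
\begin{equation}\label{gamma}
f(a,t,x,y,z,k')-f(a,t,x,y,z,k)\ge\langle\gamma,k'-k\rangle_\nu
\end{equation}
for an $L^2_\nu$-valued Borel function $\gamma$ of $(a,t,x,y,z,k,k')$ with
$\gamma\ge-1$ and $|\gamma|\le\Psi$.
\item[(iii)] The maps $h_1\le h_2$ are continuous on $[0,T]\times\R$ and Lipschitz
in $x$ uniformly in $t$. One of them is $C^{1,2}$ with bounded derivatives.
\item[(iv)] The map $g:\R\to\R$ is Borel and has polynomial growth.
\end{itemize}
\end{assumption}

Let $\cA^t$ be the set of $\FF^t$-predictable $\bA$-valued processes with
$\|\alpha\|^2:=\E\int_0^T|\alpha_s|^2ds<\infty$. For unbounded $\bA$ this
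integrability is implicit in \cite{DQS}, where controls are treated as elements of
$\HH^2$. Modulo $ds\otimes P$-null sets, $\cA=\cA^0$ is a separable metric space
containing every $\cA^t$. We fix a point $a_0\in\bA$.

For $\alpha\in\cA$, let $X=X^{\alpha,t,x}$ be equal to $x$ on $[0,t]$ and solve, on
$[t,T]$,
\begin{equation}\label{sde}
dX_s=b(X_s,\alpha_s)\,ds+\sigma(X_{s-},\alpha_s)\,dW_s
+\int_\bE\beta(X_{s-},\alpha_s,e)\,\tilde N(ds,de).
\end{equation}
The standard estimates for Lipschitz SDEs give
\begin{equation}\label{sde1}
\E\sup_s|X^{\alpha,t,x}_s-X^{\alpha',t,x'}_s|^2
\le C\big(|x-x'|^2+\|\alpha-\alpha'\|^2\big).
\end{equation}
If $\bA$ is compact, then $\sup_s|X_s|$ has moments of all orders, and uniformly in
$\alpha$,
\begin{equation}\label{sde2}
\E\sup_s|X^{\alpha,t,x}_s-X^{\alpha,t',x}_s|^2\le C(1+x^2)|t-t'|.
\end{equation}

In all that follows, $\bA$ is compact or $g$ is Lipschitz, so the payoff
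\eqref{payoff} is square integrable. For $\tau\in\cT$ and $\eta\in L^2(\cF_\tau)$,
let $\cE^{\alpha,t,x}_{s,\tau}[\eta]$ be the value $y_s$ of the solution of
\begin{equation}\label{bsde}
-dy_s=F(s,y_s,z_s,k_s)\,ds-z_s\,dW_s-\int_\bE k_s(e)\,\tilde N(ds,de),
\qquad y_\tau=\eta,
\end{equation}
with $F(s,\cdot)=f(\alpha_s,s,X^{\alpha,t,x}_s,\cdot)$. For $\alpha\in\cA^t$ and
$\tau,\rho\in\cT^t$ the equations can be solved in $\FF^t$, and $\cF^t_t$ is
trivial. We can therefore define the numbers
\begin{equation}\label{value}
u^\alpha(t,x):=\sup_{\tau\in\cT^t}\,\inf_{\rho\in\cT^t}\,
\cE^{\alpha,t,x}_{t,\tau\wedge\rho}\big[I^{\alpha,t,x}(\tau,\rho)\big],
\qquad u(t,x):=\sup_{\alpha\in\cA^t}u^\alpha(t,x).
\end{equation}
Only the values of $\alpha$ on $(t,T]$ matter here. The choices $\tau=t$ and
$\rho=t$ show that $h_1\le u\le h_2$ for $t<T$. Since $u(T,\cdot)=g$, the function
$u$ has polynomial growth.

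\section{Preliminary results on doubly reflected BSDEs}\label{s:prelim}

We recall the known theory for a fixed control, and then prove the one further
property that we need.

By a \emph{driver} we mean a predictable map $F(s,\omega,y,z,k)$ that is uniformly
Lipschitz in $(y,z,k)$, has $F(\cdot,0,0,0)\in\HH^2$, and satisfies \eqref{gamma}
with a predictable $\gamma$ obeying the same bounds. The solution
$\cE^F_{s,\tau}[\eta]$ of \eqref{bsde} is nondecreasing in $\eta$ and in $F$. With
$\delta_r:=\sup_{y,z,k}|F-\bar F|(r,y,z,k)$, it satisfies
\begin{equation}\label{bsdeest}
\big|\cE^F_{s,\tau}[\eta]-\cE^{\bar F}_{s,\tau}[\bar\eta]\big|^2
\le C\,\E\Big[|\eta-\bar\eta|^2+\int_s^\tau\delta_r^2\,dr\,\Big|\,\cF_s\Big],
\end{equation}
where $C$ depends only on $T$ and the Lipschitz constants
\cite[Theorem 4.2 and Appendix]{QS}.

Let $\xi^1\le\xi^2$ belong to $\cS^2$, let $\theta\in\cT$ and let
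$\eta\in L^2(\cF_\theta)$. A solution of the DRBSDE with these data consists of
$(Y,Z,K)\in\cS^2\times\HH^2\times\HH^2_\nu$ and a predictable RCLL process $R$ that
starts at $0$ and has square-integrable total variation. With $R=R^+-R^-$ the
Jordan decomposition, they must satisfy on $[0,\theta]$
\begin{equation}\label{drbsde}
\begin{cases}
-dY_s=F(s,Y_s,Z_s,K_s)\,ds+dR_s-Z_s\,dW_s-\int_\bE K_s(e)\,\tilde N(ds,de),\\[2pt]
Y_\theta=\eta,\qquad \xi^1_s\le Y_s\le\xi^2_s\ \text{ for }s<\theta,\\[2pt]
(Y_{s-}-\xi^1_{s-})\,dR^+_s=(\xi^2_{s-}-Y_{s-})\,dR^-_s=0.
\end{cases}
\end{equation}
\emph{Mokobodzki's condition} requires that some difference of two nonnegative
supermartingales in $\cS^2$ lie between the two processes
$\xi^i_s\one_{s<\theta}+\eta\one_{s\ge\theta}$. The next result is
\cite[Theorem 4.1 and Section 4.2]{DQS2}, applied to these two barriers and to the
driver $F\one_{s\le\theta}$.

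\begin{theorem}[Existence, uniqueness and game representation \cite{DQS2}]\label{t:known}
Under Mokobodzki's condition, \eqref{drbsde} has a unique solution. For every
deterministic $s\le\theta$,
\begin{equation}\label{game}
Y_s=\esssup_\tau\,\essinf_\rho\,\cE^F_{s,\tau\wedge\rho}
\big[\xi^1_\tau\one_{\tau\le\rho,\,\tau<\theta}+\xi^2_\rho\one_{\rho<\tau}
+\eta\one_{\tau=\rho=\theta}\big],
\end{equation}
where $\tau$ and $\rho$ range over the stopping times with values in $[s,\theta]$.
The same holds on $[t,T]$ in the filtration $\FF^t$.
\end{theorem}

By \eqref{game}, $Y_s$ is nondecreasing in $\eta$. Applying \eqref{bsdeest} to each
pair $(\tau,\rho)$ gives, for two sets of data with the same $\theta$,
\begin{equation}\label{stab}
|Y_s-\bar Y_s|^2\le C\,\E\Big[|\eta-\bar\eta|^2
+\sum_{i=1}^2\sup_{s\le r\le\theta}|\xi^i_r-\bar\xi^i_r|^2
+\int_s^\theta\delta_r^2\,dr\,\Big|\,\cF_s\Big].
\end{equation}

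Suppose now that $\bA$ is compact. For $\alpha\in\cA$ and $X=X^{\alpha,t,x}$, let
$Y^{\alpha,t,x}_{s,\theta}[\eta]$ be the solution of \eqref{drbsde} with driver
$f(\alpha_s,s,X_s,\cdot)$ and barriers $h_i(s,X_s)$. It exists for all $\theta$ and
$\eta$ by Proposition \ref{p:moko}. We abbreviate
$Y^{\alpha,t,x}_s:=Y^{\alpha,t,x}_{s,T}[g(X_T)]$. Uniqueness gives the flow property
\begin{equation}\label{flow}
Y^{\alpha,t,x}_t=Y^{\alpha,t,x}_{t,\theta}\big[Y^{\alpha,t,x}_\theta\big]
\qquad\text{for }\theta\ge t.
\end{equation}
If $\alpha\in\cA^t$, $\theta\in\cT^t$ and $\eta\in L^2(\cF^t_\theta)$, then the
solution on $[t,\theta]$ in $\FF^t$ is also the solution in $\FF$. In that case
$Y^{\alpha,t,x}_{t,\theta}[\eta]$ is a constant, and in particular
$Y^{\alpha,t,x}_t=u^\alpha(t,x)$.

Given $\theta\in\cT$ and a random variable or process $V$, we freeze the path
$\omega$ up to time $\theta(\omega)$ by setting
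\[
V^\omega(\omega'):=V\big(\omega_{\cdot\wedge r}+(\omega')^r\big),\qquad r=\theta(\omega).
\]

\begin{proposition}[A splitting property at stopping times]\label{p:split}
Suppose that $\bA$ is compact. Let $\alpha\in\cA$, and let $\theta\in\cT$ with
$\theta\ge t$. For almost every $\omega$ we have
$\alpha^\omega\in\cA^{\theta(\omega)}$ and
\[
Y^{\alpha,t,x}_\theta(\omega)
=u^{\alpha^\omega}\big(\theta(\omega),X^{\alpha,t,x}_\theta(\omega)\big)
\le u\big(\theta(\omega),X^{\alpha,t,x}_\theta(\omega)\big).
\]
\end{proposition}

\begin{proof}
The strong Markov property of the L\'evy process $B$ states that, for $V\ge0$,
\begin{equation}\label{markov}
\E[V\mid\cF_\theta](\omega)=\E[V^\omega]\qquad\text{for almost every }\omega.
\end{equation}
For given $V$, $Z$ and $K$, the following hold for almost every $\omega$, with
$r=\theta(\omega)$.
\begin{itemize}
\item[(a)] An almost sure property of $V$ holds almost surely for $V^\omega$, and
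$V^\omega$ is integrable if $V$ is. This is immediate from \eqref{markov}.

\item[(b)] If $V$ is $\cF_\theta$-measurable with values in a Polish space, then
$V^\omega=V(\omega)$ a.s. To see this, apply \eqref{markov} to $\one_{V\in O}$ for
$O$ in a countable base.

\item[(c)] If $V$ is predictable, then $V^\omega$ is $\FF^r$-predictable. Indeed,
by (a) we may take $V$ to be $\Po$-measurable, and adding a fixed path preserves
$\Po$. If $V$ is adapted and RCLL, the same argument at rational times and at $T$
shows that $V^\omega$ is $\FF^r$-adapted and RCLL.

\item[(d)] For $(Z,K)\in\HH^2\times\HH^2_\nu$ put
$M(Z,K):=\int_0^\cdot Z\,dW+\int_0^\cdot\!\int_\bE K\,d\tilde N$. Then
$M(Z,K)^\omega$ and $M(Z^\omega,K^\omega)$ have a.s.\ the same increments on $[r,T]$.
\end{itemize}
Property (d) holds for elementary integrands because the paths
$\omega_{\cdot\wedge r}+(\omega')^r$ and $\omega'$ have the same increments after
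$r$. In general, choose elementary $(Z^n,K^n)$ whose squared distances to $(Z,K)$
are summable. By Doob's inequality, the random variable
\[
D:=\sum_n\Big(\sup_s|M(Z^n,K^n)_s-M(Z,K)_s|^2
+\int_0^T\big(|Z^n_s-Z_s|^2+\|K^n_s-K_s\|_\nu^2\big)ds\Big)
\]
is integrable. By (a), $\E[D^\omega]<\infty$ for almost every $\omega$. For such
$\omega$, we have $M(Z^n,K^n)^\omega\to M(Z,K)^\omega$ and
$M((Z^n)^\omega,(K^n)^\omega)\to M(Z^\omega,K^\omega)$ in $\cS^2$. This proves (d).

Now let $X=X^{\alpha,t,x}$, and let $(Y,Z,K,R)$ be the solution that defines
$Y^{\alpha,t,x}$. Apart from the stochastic integrals, every term and condition in
\eqref{sde} and \eqref{drbsde} is defined path by path. Hence (a), (c) and (d) show
that, for almost every $\omega$, the processes $X^\omega$ and
$(Y^\omega,Z^\omega,K^\omega,R^\omega-R^\omega_r)$ solve these equations on $[r,T]$
in $\FF^r$, with control $\alpha^\omega\in\cA^r$ and terminal value $g(X^\omega_T)$.
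By (b) applied to $(\theta,X_\theta,Y_\theta)$, we have
$X^\omega_r=X_\theta(\omega)$ and $Y^\omega_r=Y_\theta(\omega)$ a.s. Uniqueness for
\eqref{sde} and Theorem \ref{t:known} in $\FF^r$ give
$Y_\theta(\omega)=u^{\alpha^\omega}(r,X_\theta(\omega))$.
\end{proof}

\section{The dynamic programming principles}\label{s:dpp}

We first prove the exact principle for a Borel reward and a compact action set.
Both principles of \cite{DQS} are then deduced from it.

\subsection{An exact principle in the Borel case}

In this subsection $\bA$ is compact.

\paragraph{Parametrization of the controls and measurability.}
Let $\bC$ be the Polish space $\mathbb N^{\mathbb N}$.

\begin{lemma}[A universal control]\label{l:univ}
There is a $\cB(\bC)\otimes\Po$-measurable map $U$ with values in $\bA$ such that,
for every $t$, the controls
\[
\alpha^{t,c}_s(\omega):=U(c,s,\omega^t),\qquad c\in\bC,
\]
exhaust $\cA^t$ up to $ds\otimes P$-null sets.
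\end{lemma}

\begin{proof}
Fix a countable algebra that generates $\Po$ and a countable dense subset of $\bA$.
Let $(v_n)$ list the simple functions over this algebra with values in this subset.
For every finite measure $\mu$ on $\Po$, the $v_n$ are dense, for convergence in
$\mu$-measure, among the $\Po$-measurable $\bA$-valued functions. Each such function
is therefore the $\mu$-a.e.\ limit of a sequence $(v_{c_k})_k$. Set
$U(c,\cdot):=\lim_k v_{c_k}$ where the limit exists, and $U(c,\cdot):=a_0$
elsewhere. For a given $t$, it remains to take for $\mu$ the image of $ds\otimes P$
under $(s,\omega)\mapsto(s,\omega^t)$.
\end{proof}

It follows that
\begin{equation}\label{supJ}
u(t,x)=\sup_{c\in\bC}J(t,x,c),\qquad\text{where }J(t,x,c):=u^{\alpha^{t,c}}(t,x).
\end{equation}

\begin{lemma}[A measurability property]\label{l:borel}
The function $J$ is Borel.
\end{lemma}

\begin{proof}
For $\lambda=(\alpha,t,x)\in\cA\times[0,T]\times\R$ and $\eta\in L^2(\cF_T)$, put
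$\Phi(s,\lambda,\eta):=\E\big[Y^\lambda_{s,T}[\eta]\big]$. This function is
right-continuous in $s$. It is continuous in $(\lambda,\eta)$ by \eqref{sde1},
\eqref{sde2} and \eqref{stab}. Hence it is jointly Borel.

The map $\lambda\mapsto g(X^\lambda_T)\in L^2(\cF_T)$ is continuous when $g$ is
bounded and Lipschitz. It is therefore Borel for bounded Borel $g$, by the monotone
class theorem, and for $g$ of polynomial growth, by truncation. The map
$(t,c)\mapsto\alpha^{t,c}\in\cA$ is also Borel, because $\cA$ is separable and
$\|\alpha^{t,c}-\alpha\|$ is Borel in $(t,c)$ for each $\alpha$, by Fubini's theorem.
Finally, $J(t,x,c)=\Phi(t,\lambda,g(X^\lambda_T))$ with $\lambda=(\alpha^{t,c},t,x)$.
\end{proof}

We use the measurable projection and selection theorem in the following form
\cite[Theorems III.22 and III.23]{CV}. \emph{Let $(\Omega,\cG,P)$ be a complete
probability space and let $\Gamma\in\cG\otimes\cB(\bC)$. Then the projection of
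$\Gamma$ on $\Omega$ belongs to $\cG$. If this projection is $\Omega$, there is a
$\cG$-measurable map $c:\Omega\to\bC$ with $(\omega,c(\omega))\in\Gamma$ for all
$\omega$.}

\begin{theorem}[Exact dynamic programming principle]\label{t:main}
Suppose that Assumption \ref{a:main} holds and that $\bA$ is compact. Let
$(t,x)\in[0,T]\times\R$, $\alpha\in\cA$, and $\theta\in\cT$ with $\theta\ge t$. Then
$u(\theta,X^{\alpha,t,x}_\theta)\in L^2(\cF_\theta)$ and
\begin{equation}\label{sandwich}
Y^{\alpha,t,x}_t\le Y^{\alpha,t,x}_{t,\theta}\big[u(\theta,X^{\alpha,t,x}_\theta)\big]
\le u(t,x)\qquad\text{a.s.}
\end{equation}
Consequently, for every family $(\theta^\alpha)_{\alpha\in\cA^t}$ in $\cT^t$,
\begin{equation}\label{dpp}
u(t,x)=\sup_{\alpha\in\cA^t}
Y^{\alpha,t,x}_{t,\theta^\alpha}\big[u(\theta^\alpha,X^{\alpha,t,x}_{\theta^\alpha})\big].
\end{equation}
\end{theorem}

\begin{proof}
We omit the superscripts $t,x$ and write $X:=X^\alpha$ and
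$\eta:=u(\theta,X_\theta)$. Let $\cG\subset\cF_\theta$ be generated by
$(\theta,X_\theta)$ and the null sets. By Lemma \ref{l:borel}, the function
$(\omega,c)\mapsto J(\theta(\omega),X_\theta(\omega),c)$ is
$\cG\otimes\cB(\bC)$-measurable. By \eqref{supJ}, each set $\{\eta>y\}$ is the
projection of the set where this function exceeds $y$. Thus $\eta$ is
$\cG$-measurable. It is square integrable because $u$ has polynomial growth.

Proposition \ref{p:split} gives $Y^\alpha_\theta\le\eta$. The first inequality in
\eqref{sandwich} follows from \eqref{flow} and monotonicity.

For the second, fix $\varepsilon>0$ and select a $\cG$-measurable
$c:\Omega\to\bC$ with $J(\theta,X_\theta,c)>\eta-\varepsilon$. Define
\[
\tilde\alpha_s(\omega):=\alpha_s(\omega)\one_{s\le\theta(\omega)}
+U\big(c(\omega),s,\omega^{\theta(\omega)}\big)\one_{s>\theta(\omega)}.
\]
Since $c$ is $\cF_\theta$-measurable, the map $(s,\omega)\mapsto c(\omega)$ is
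predictable on $\{s>\theta\}$. Since $B-B_{\cdot\wedge\theta}$ is adapted, the map
$(s,\omega)\mapsto(s,\omega^{\theta(\omega)})$ pulls $\Po$ back to predictable sets.
Hence $\tilde\alpha\in\cA$. The controls $\tilde\alpha$ and $\alpha$ agree up to
$\theta$, so $X^{\tilde\alpha}=X$ on $[0,\theta]$ and
$Y^{\tilde\alpha}_{t,\theta}[\cdot]=Y^\alpha_{t,\theta}[\cdot]$.

Apply property (b) in the proof of Proposition \ref{p:split} to $(\theta,c)$. It
shows that, for almost every $\omega$, the frozen control $\tilde\alpha^\omega$
coincides with $\alpha^{\theta(\omega),c(\omega)}$ after $\theta(\omega)$. The
proposition then gives
$Y^{\tilde\alpha}_\theta=J(\theta,X_\theta,c)>\eta-\varepsilon$. Using
\eqref{stab}, monotonicity and \eqref{flow}, we obtain
\[
Y^\alpha_{t,\theta}[\eta]-C\varepsilon\le Y^\alpha_{t,\theta}[\eta-\varepsilon]
\le Y^{\tilde\alpha}_{t,\theta}\big[Y^{\tilde\alpha}_\theta\big]
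=Y^{\tilde\alpha}_t\le u(t,x),
\]
where the last inequality is Proposition \ref{p:split} at the constant time $t$.
Letting $\varepsilon\to0$ proves \eqref{sandwich}.

If $\alpha\in\cA^t$ and $\theta=\theta^\alpha\in\cT^t$, then
$\cG\subset\cF^t_\theta$. The middle term of \eqref{sandwich} is then a constant and
the left term is $u^\alpha(t,x)$. Taking the supremum over $\alpha$ gives
\eqref{dpp}.
\end{proof}

Let $u^*$ and $u_*$ be the upper and lower semicontinuous envelopes of $u$. Let
$\bar u^*$ and $\bar u_*$ be equal to them for $t<T$ and equal to $g$ for $t=T$.

\begin{corollary}[Weak dynamic programming principle]\label{c:weak}
Under the hypotheses of Theorem \ref{t:main}, for every family
$(\theta^\alpha)_{\alpha\in\cA^t}$ in $\cT^t$,
\[
\sup_{\alpha\in\cA^t}
Y^{\alpha,t,x}_{t,\theta^\alpha}\big[\bar u_*(\theta^\alpha,X^{\alpha,t,x}_{\theta^\alpha})\big]
\le u(t,x)\le\sup_{\alpha\in\cA^t}
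Y^{\alpha,t,x}_{t,\theta^\alpha}\big[\bar u^*(\theta^\alpha,X^{\alpha,t,x}_{\theta^\alpha})\big].
\]
\end{corollary}

\begin{proof}
The functions $\bar u_*$ and $\bar u^*$ are Borel, have polynomial growth and
satisfy $\bar u_*\le u\le\bar u^*$. Apply \eqref{dpp} and monotonicity.
\end{proof}

\subsection{The strong principle in the Lipschitz case}

We now let $\bA$ be any closed set. Our verification of Mokobodzki's condition
covers bounded controls only. For an unbounded control we therefore take
\eqref{game} as the definition of $Y^{\alpha,t,x}_{t,\theta}[\eta]$. This agrees
with the solution of the DRBSDE whenever a solution exists, because Mokobodzki's
condition then holds (see the Appendix). Estimate \eqref{stab} was derived from
\eqref{game} alone, so it remains valid, and it applies in the same way to
$u^\alpha$ in \eqref{value}.

\begin{theorem}[Strong dynamic programming principle]\label{t:strong}
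Suppose that Assumption \ref{a:main} holds and that $g$ is Lipschitz. Then $u$ is
Lipschitz in $x$ uniformly in $t$, and \eqref{dpp} holds for every $(t,x)$ and every
family $(\theta^\alpha)_{\alpha\in\cA^t}$ in $\cT^t$.
\end{theorem}

\begin{proof}
By \eqref{sde1} and \eqref{stab}, $u^\alpha(t,x)$ is Lipschitz in $(\alpha,x)$
uniformly in $t$. For $m\ge|a_0|$, let $u_m$ be the value function for the compact
action set $\bA\cap\{|a|\le m\}$. Every $\alpha\in\cA^t$ is the limit of its
truncations $\alpha^m:=\alpha\one_{|\alpha|\le m}+a_0\one_{|\alpha|>m}$. Hence
$u_m\uparrow u$. The functions $u_m$ and $u$ have a common Lipschitz constant in $x$
and a common bound $C(1+|x|)$.

Fix $\alpha\in\cA^t$ and $\theta=\theta^\alpha$. By Theorem \ref{t:main},
\[
u^{\alpha^m}(t,x)\le
Y^{\alpha^m,t,x}_{t,\theta}\big[u_m(\theta,X^{\alpha^m,t,x}_\theta)\big]\le u(t,x).
\]
The terminal values converge to $u(\theta,X^{\alpha,t,x}_\theta)$ in $L^2$, by
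\eqref{sde1} and dominated convergence. Letting $m\to\infty$ with the help of
\eqref{stab}, we get
$u^\alpha(t,x)\le Y^{\alpha,t,x}_{t,\theta}[u(\theta,X^{\alpha,t,x}_\theta)]\le u(t,x)$.
Now take the supremum over $\alpha$.
\end{proof}

Both principles of \cite{DQS} are now proved. Continuity in time was not needed, but
for a compact action set it is a quick consequence.

\begin{corollary}[Continuity of the value function]\label{c:cont}
Suppose that Assumption \ref{a:main} holds, that $\bA$ is compact, and that $g$ is
Lipschitz with $h_1(T,\cdot)\le g\le h_2(T,\cdot)$. Then $u$ is continuous on
$[0,T]\times\R$.
\end{corollary}

\begin{proof}
Let $t<s\le T$ and $v:=u(s,x)$, so that $h_1(s,x)\le v\le h_2(s,x)$. Let
$\alpha\in\cA^t$ and $F(r,\cdot):=f(\alpha_r,r,X^{\alpha,t,x}_r,\cdot)$. The constant
$v$ solves \eqref{drbsde} with terminal time $s$, terminal value $v$, constant
barriers $h_i(s,x)$ and driver $F(r,y,z,k)-F(r,v,0,0)$. Compare it with
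$Y^{\alpha,t,x}_{t,s}[u(s,X^{\alpha,t,x}_s)]$ by \eqref{stab}. By \eqref{sde2} with
$t'=s$, we have $\E\sup_{r\le s}|X^{\alpha,t,x}_r-x|^2\le C(1+x^2)(s-t)$ uniformly in
$\alpha$. So \eqref{dpp} gives
\[
|u(t,x)-u(s,x)|^2\le C(1+x^2)(s-t)
+C\sum_{i=1}^2\sup_{t\le r\le s}|h_i(r,x)-h_i(s,x)|^2.
\]
Thus $u(\cdot,x)$ is continuous. Since $u$ is uniformly Lipschitz in $x$, it is
jointly continuous.
\end{proof}

\begin{remark}\label{r:example}\rm
Continuity is stated in \cite[Corollary 4.8]{DQS} for closed $\bA$, and the strong
principle is deduced from it there. It can fail when $\bA$ is unbounded. Take
$\bA=\R$, $b(x,a)=a$, $\sigma=\beta=f=0$, $h_1=-1$, $h_2=1$ and $g=\sin$. For $t<T$
a constant control leads to $X_T=\pi/2$, so $u(t,x)=1$, whereas $u(T,x)=\sin x$.
Theorem \ref{t:strong} covers this example.
\end{remark}

\section{Application to the generalized HJB variational inequalities}\label{s:hjb}

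For $\phi\in C^{1,2}([0,T]\times\R)$ and $a\in\bA$, set
$\Delta^a\phi(t,x):=\phi(t,x+\beta(x,a,\cdot))-\phi(t,x)$ and
\[
\cH^a\phi:=-\partial_t\phi-b\,\partial_x\phi-\tfrac12\sigma^2\partial^2_{xx}\phi
-\int_\bE\big(\Delta^a\phi-\beta\,\partial_x\phi\big)\,d\nu
-f\big(a,t,x,\phi,\sigma\partial_x\phi,\Delta^a\phi\big),
\]
where $b$, $\sigma$ and $\beta$ are evaluated at $(x,a)$. The
Hamilton--Jacobi--Bellman (HJB) variational inequalities on $[0,T)\times\R$ are
\begin{equation}\label{hjb}
h_1\le u\le h_2,\qquad \inf_{a\in\bA}\cH^au\le0\ \text{ where }u>h_1,\qquad
\inf_{a\in\bA}\cH^au\ge0\ \text{ where }u<h_2.
\end{equation}
An upper semicontinuous $w$ is a \emph{viscosity subsolution} if
$\inf_a\cH^a\phi(t_0,x_0)\le0$ whenever $\phi\ge w$, $t_0<T$, and $\phi=w>h_1$ at
$(t_0,x_0)$. A lower semicontinuous $w$ is a \emph{viscosity supersolution} if
$\inf_a\cH^a\phi(t_0,x_0)\ge0$ whenever $\phi\le w$, $t_0<T$, and $\phi=w<h_2$ at
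$(t_0,x_0)$.

The next result is \cite[Theorem 5.2]{DQS}. We state the continuity of $f$ in time
as a hypothesis; the proof in \cite{DQS} uses it through the continuity of
$\cH^a\phi$. Our argument borrows the bump construction of Perron's method
\cite{I,BSi}.

\begin{theorem}[Viscosity property]\label{t:visc}
Suppose that Assumption \ref{a:main} holds, that $\bA$ is compact and that $f$ is
continuous in $t$. Then $u^*$ is a viscosity subsolution and $u_*$ is a viscosity
supersolution of \eqref{hjb}. If the hypotheses of Corollary \ref{c:cont} also hold,
then $u$ is a continuous viscosity solution.
\end{theorem}

\begin{proof}
Suppose that the subsolution property of $u^*$ fails for $\phi$ at $(t_0,x_0)$. The
function $\cH^a\phi(t,x)$ is continuous in $(a,t,x)$ by dominated convergence. Hence
$(t_0,x_0)$ has a relatively open neighbourhood $O$, with compact closure
$\bar O\subset[0,T)\times\R$, such that $\phi>h_1$ and $\inf_a\cH^a\phi>0$ on
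$\bar O$. Let $\chi\ge0$ be smooth, equal to $1$ at $(t_0,x_0)$ and equal to $0$
outside $O$. For small $\kappa>0$, the function $\psi:=\phi-\kappa\chi$ satisfies the
same two inequalities on $\bar O$, and $\psi\ge u$ outside $O$.

Let $(t,x)\in O$, $\alpha\in\cA^t$ and $X=X^{\alpha,t,x}$. Let $\theta$ be the first
time after $t$ at which $(s,X_s)$ leaves $O$. By It\^o's formula, $\psi(s,X_s)$
solves \eqref{bsde} on $[t,\theta]$ with the driver increased by
$\cH^{\alpha_s}\psi(s,X_{s-})\ge0$. The comparison theorem gives
$\cE^{\alpha,t,x}_{t,\tau}[\psi(\tau,X_\tau)]\le\psi(t,x)$ for $t\le\tau\le\theta$.
With $\eta=u(\theta,X_\theta)$ and $\rho=\theta$, the payoff in \eqref{game} is at
most $\psi(\tau,X_\tau)$. Hence
$Y^{\alpha,t,x}_{t,\theta}[u(\theta,X_\theta)]\le\psi(t,x)$. By \eqref{dpp},
$u\le\psi$ on $O$. Therefore $u^*(t_0,x_0)\le\phi(t_0,x_0)-\kappa$, a contradiction.

Suppose now that the supersolution property of $u_*$ fails. In the same way we find
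$a\in\bA$, a neighbourhood $O$ and $\psi:=\phi+\kappa\chi$ such that $\psi<h_2$ and
$\cH^a\psi<0$ on $\bar O$, and $\psi\le u$ outside $O$. Take the constant control $a$
and $\tau=\theta$ in \eqref{game}. The payoff is at least $\psi(\rho,X_\rho)$, and
$\cE^{a,t,x}_{t,\rho}[\psi(\rho,X_\rho)]\ge\psi(t,x)$. By \eqref{sandwich},
$u\ge\psi$ on $O$. Therefore $u_*(t_0,x_0)\ge\phi(t_0,x_0)+\kappa$, again a
contradiction. The last assertion holds because $u^*=u_*=u$ in that case.
\end{proof}

\appendix
\section{Appendix: Mokobodzki's condition}

Let $\mathcal D$ be the set of sums of a square-integrable martingale and an adapted
RCLL process with square-integrable total variation, both in $\cS^2$. Every element
of $\mathcal D$ is a difference of two nonnegative supermartingales in $\cS^2$.
Indeed, a martingale $M$ and a nonnegative nondecreasing process $V$ can be written
\[
M_s=\E[M_T^+\mid\cF_s]-\E[M_T^-\mid\cF_s],\qquad
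V_s=\E[V_T\mid\cF_s]-\E[V_T-V_s\mid\cF_s].
\]
In particular, if \eqref{drbsde} has a solution, then
$Y_{\cdot\wedge\theta}\in\mathcal D$ and Mokobodzki's condition holds. The next
statement plays the role of \cite[Proposition A.1]{DQS}, which also rests on It\^o's
formula.

\begin{proposition}\label{p:moko}
Suppose that $\bA$ is compact. For all $(t,x)$, $\alpha\in\cA$, $\theta\in\cT$ and
$\eta\in L^2(\cF_\theta)$, the barriers $h_i(s,X^{\alpha,t,x}_s)$ satisfy
Mokobodzki's condition.
\end{proposition}

\begin{proof}
Let $h$ be the smooth one of $h_1,h_2$, let $X=X^{\alpha,t,x}$ and set
$S_s:=h(s,X_s)$. In It\^o's formula for $S$, the drift, the Brownian integrand and
the $L^2_\nu$-norm of the jump integrand are bounded by $C(1+\sup_s|X_s|^2)$. Hence
$S\in\mathcal D$. The process
\[
S_s\one_{s<\theta}+\eta\one_{s\ge\theta}=S_{s\wedge\theta}+(\eta-S_\theta)\one_{s\ge\theta}
\]
then belongs to $\mathcal D$ as well. It is one of the two processes that appear in
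the condition.
\end{proof}

\end{document}
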